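\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\GGain}{GGain}

\begin{document}

\title[Safe strategies on trees, one path at a time]{Safe strategies for competitive diffusion\\ on trees, one path at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Janssen and Vautour gave an algorithm that produces a mixed strategy for two-player competitive diffusion on a tree with a unique centroid. They showed that the opponent minimizes the expected gain of this strategy by starting at the centroid. We give a short proof of their theorem. One inequality reduces it to a path of at most four vertices, on which it amounts to three linear identities. The proof is valid whichever branches the algorithm selects, and also for trees with two centroid vertices. The same inequality gives their bounds on the safety value of spiders with equal legs, and the lower bound in their formula for complete $m$-ary trees.
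\end{abstract}

\maketitle

\section{Introduction}

When two rival messages spread through a social network, the audience of each depends on where both of them start. \emph{Competitive diffusion} \cite{Alon} models this as a game on a graph, in which each player picks a starting vertex and collects the vertices that her message reaches first. A player who knows nothing about her opponent may randomize her choice and ask what expected gain she can be sure of. This is the \emph{safe game}.

Janssen and Vautour \cite{JV} studied the two-player safe game on trees. Their Centroidal Safe Strategy (CSS) algorithm puts probability on the centroid and on up to three vertices in each of some chosen branches. Their main theorem \cite[Theorem 13]{JV} says that the centroid is a most damaging reply to the resulting strategy, so that the gain reported by the algorithm is guaranteed. Its proof writes out the expected gain against each kind of reply, as a sum over three types of branches, and compares these sums. Replies in one type of branch are treated in detail, and the other two types are left as similar.

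We prove the theorem without computing any gain for two players who start in different branches. On a tree, a player's gain cannot decrease when her opponent moves away from her. Hence a strategy that uses only a path in each branch can be checked on each path separately (Lemma~\ref{lem:reduction}). For the CSS strategy, this leaves a single $4\times4$ table, which serves for all three types of branch. The result is Theorem~\ref{thm:main}. It allows any set of branches and does not need the centroid to be unique.

The reduction also shortens the proofs of the two other theorems that \cite{JV} establishes, on spiders with equal legs and on complete $m$-ary trees. We give these in Sections~\ref{sec:spiders} and~\ref{sec:complete}. The proof of the main theorem, in Section~\ref{sec:general}, uses only Section~\ref{sec:prelim}.

\subsection{Related Work}

The game is due to Alon, Feldman, Procaccia and Tennenholtz \cite{Alon}. Much of the later work concerns pure Nash equilibria. Small and Mason \cite{SM} showed that these exist for two players on any tree, and Bulteau, Froese and Talmon \cite{BFT} considered more players on several classes of graphs. Etesami and Ba\c{s}ar \cite[Lemma 1]{EB} related the outcome to distances from the starting vertices. On trees the game is known to coincide with a Voronoi game; see \cite{Boehmer}, where Lemma 2 also argues by moving one player towards the other. Our Lemma~\ref{lem:monotone} is an elementary form of these facts, and we claim no novelty for it.

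The closest work is \cite{JV}, together with Vautour's thesis \cite{Vautour}. All the strategies below are theirs, as is the idea of choosing probabilities that equalize gains within a branch. The appendix of \cite{JV} also uses monotonicity informally, to dispose of replies outside the support of the strategy. Our contribution is to apply it to all replies at once, before any sum is evaluated. We also check two facts needed for thin branches: their three chosen vertices form a path, which is only sketched in \cite{JV}, and the prescribed probabilities are positive. We know of no later proof of the theorem. Numbering and comparisons refer to the arXiv version of \cite{JV}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model and the Safe Game}

Throughout, $T$ is a tree with $n$ vertices and distance function $d$. Player 1 (she) and Player 2 (he) choose vertices $x$ and $y$, which receive their respective colours. If $x=y$, that vertex turns grey instead. In each round, an uncoloured vertex that sees exactly one of the players' colours among its neighbours takes that colour, and one that sees both turns grey. Grey vertices pass nothing on. Let $g(x,y)$ be the final number of vertices with the colour of Player 1.

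A \emph{strategy} $X$ is a probability distribution on the vertices. We write
\[
\Gain(X,y)=\sum_x X(x)\,g(x,y),\qquad \GGain(X)=\min_y\Gain(X,y)
\]
for its expected gain against $y$ and its \emph{guaranteed gain}. By linearity, Player 2 cannot lower the minimum by randomizing. The \emph{safety value} of $T$ is $\max_X\GGain(X)$. It is at most $V$ if Player 2 has a strategy against which every vertex earns Player 1 at most $V$ in expectation.

\subsection{Trees: Weights and Centroid}

The \emph{branches} at a vertex $v$ are the components of $T-v$. The \emph{weight} $w(v)$ is the largest number of vertices in one of them. (In \cite{JV} a branch includes $v$ and its edges are counted, which gives the same weight.) A vertex of least weight is a \emph{centroid vertex}, and $T$ is \emph{centroidal} if there is only one.

Root $T$ at a centroid vertex $c$, and let $a(v)$ be the number of descendants of $v$, including $v$. Then
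\begin{equation}\label{eq:weight}
a(v)\le n/2\quad\text{and}\quad w(v)=n-a(v)\qquad\text{for all }v\ne c.
\end{equation}
Indeed, a child $u$ of $c$ with $a(u)>n/2$ would have $w(u)\le\max\{n-a(u),a(u)-1\}<a(u)\le w(c)$. This proves the first claim, and it follows that the branch at $v$ containing $c$ is the largest.

\subsection{Reduction to a Path}

\begin{lemma}\label{lem:monotone}
The gain $g(x,y)$ is the number of vertices strictly closer to $x$ than to $y$. If $z$ lies on the path from $x$ to $y$, then $g(x,y)\ge g(x,z)$.
\end{lemma}

\begin{proof}
For a vertex $v$, let $v'$ be the nearest vertex on the path from $x$ to $y$. The colours advance along this path at equal speed, and can reach $v$ only through $v'$. So Player 1 wins $v$ exactly when $d(x,v')<d(x,y)/2$, that is, when $v$ is closer to $x$ than to $y$. Likewise, $v$ is closer to $x$ than to $z$ exactly when $d(x,v')<d(x,z)/2$, and this implies the previous inequality.
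\end{proof}

\begin{lemma}\label{lem:reduction}
Let $c$ be a vertex and $X$ a strategy. Suppose that for each branch $B$ at $c$ there is a path $P$ in $B\cup\{c\}$, starting at $c$ and containing all vertices of $B$ of positive probability, such that
\[
F_P(z):=\sum_{x\in P}X(x)\,g(x,z)\ \ge\ F_P(c)\qquad\text{for all }z\in P.
\]
Then $\GGain(X)=\Gain(X,c)$.
\end{lemma}

\begin{proof}
Let $y\ne c$, let $P$ be the path given for the branch containing $y$, and let $z$ be the vertex of $P$ nearest to $y$. The path to $y$ from any $x\in P$ passes through $z$. The path to $y$ from any other vertex of positive probability passes through $c$. By Lemma~\ref{lem:monotone},
\[
\Gain(X,y)\ \ge\ F_P(z)+\sum_{x\notin P}X(x)\,g(x,c)\ \ge\ \Gain(X,c).\qedhere
\]
\end{proof}

\section{Spiders}\label{sec:spiders}

Consider the spider with a body $c$ and $m\ge3$ legs, each a path of $\ell$ vertices joined to $c$ at one end. For $0\le k\le\ell$, let $C(k)$ be the uniform strategy on the $mk+1$ vertices within distance $k$ of $c$. The following is \cite[Theorem 5]{JV}, with an explicit constant in place of $O(1)$.

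\begin{theorem}
For $m\ge3$ and $\ell\ge2$, the safety value of this spider lies between $\ell-\sqrt{\ell/m}-\frac14$ and $\ell$.
\end{theorem}

\begin{proof}
Player 2 holds Player 1 to at most $\ell$ by choosing $c$. For the lower bound, let $c=x_0,x_1,\dots,x_k$ be the path into one leg. Then $g(x_i,x_j)=\ell-\lfloor(i+j)/2\rfloor$ for $i>j$, and $g(x_i,x_j)\ge n-\ell>2\ell$ for $i<j$.

Consider the sum $\sum_{i=0}^k g(x_i,z)$ as $z$ moves from $c$ to $x_j$. The total of the terms with $i\le j$ goes from at most $j\ell$ to at least $2j\ell$. There are at most $\ell$ other terms, and each falls by at most $j$. So the sum does not decrease, and Lemma~\ref{lem:reduction} gives, for $1\le k\le\ell$,
\[
\GGain(C(k))=\Gain(C(k),c)=\frac{m\,(k\ell-\lfloor k^2/4\rfloor)}{mk+1}\ \ge\ \ell-\frac{\ell}{mk}-\frac k4.
\]
Now take $k=\lceil2\sqrt{\ell/m}\,\rceil$, which is at most $\ell$ since $m\ell\ge4$.
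\end{proof}

\section{Complete $m$-ary Trees}\label{sec:complete}

Let $T$ be the complete $m$-ary tree of height $h$ with root $c$, where $m\ge2$ and $h\ge1$. Each branch at $c$ has $a=(n-1)/m$ vertices. Put $w=n-a=m^h$ and $q=a/(a+mw)$. The strategies of \cite{JV} can then be written as follows. Strategy $\mu_1$ gives probability $q$ to the root and $qw/a$ to each of its children. Strategy $\mu_2$ gives probability $1-mq$ to the root and $q$ to each of its children. Since $w\ge a$, we have $1-mq\ge q$.

\begin{theorem}[{\cite[Theorem 8]{JV}}]
The safety value of the complete $m$-ary tree with $n$ vertices is
\[
V=mqw=\frac{(n-1)((m-1)n+1)}{n(m^2-m+1)+m-1}.
\]
The strategies $\mu_1$ and $\mu_2$ are optimal for Player 1 and Player 2, respectively.
\end{theorem}

\begin{proof}
For $\mu_1$ and a path $P=cu$, where $u$ is a child of $c$, we have $F_P(c)=F_P(u)=qw$. Lemma~\ref{lem:reduction} gives $\GGain(\mu_1)=\Gain(\mu_1,c)=V$.

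Against $\mu_2$, the root earns $mqw=V$, and a child $u$ of the root earns $(1-q)a=V$. A proper descendant of $u$ cannot win $u$ against $c$ or $u$, so it wins at most $(a-1)/m\le a/2$ vertices against either. Against another child of the root it wins at most $a$. As $q\le1-mq$, its expected gain is at most
\[
(1-mq+q)\,\frac a2+(m-1)qa\ \le\ (1-q)a=V.\qedhere
\]
\end{proof}

\section{Safe Strategies for Trees in General}\label{sec:general}

\subsection{Branches at the Centroid}

Let $T$ be any tree, rooted at a centroid vertex $c$, and let $B$ be a branch at $c$. List the vertices of $B$ by increasing weight, breaking ties arbitrarily. Call the first three $u,t,s$, as far as they exist. Let $w_1,w_2,w_3$ be their weights, and put $a_i=n-w_i$. By \eqref{eq:weight}, the $a_i$ count their descendants, and weights in $B$ increase strictly from parent to child. Thus $u$ is a child of $c$, $t$ is a child of $u$, and $s$ is a child of $u$ or $t$.

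The next definition restates Definition 9 and formulas (12)--(14) of \cite{JV}.

\begin{definition}\label{def:types}
The branch $B$ is \emph{thick} if it has one vertex or if $w_2\ge a_1+w_1^2/n$. (This inequality holds when $B$ has two vertices, since then $n\ge4$.) Otherwise $B$ is \emph{thin} if
\[
w_3<a_2+\frac{w_2^2+(w_2-w_1)^2}{n+w_2-w_1},
\]
and \emph{medium} if not. Given $\alpha>0$, the \emph{masses} $\beta,\gamma,\delta$ of $u,t,s$ are as follows.
\begin{itemize}
\item[(i)] If $B$ is thick, $\beta=w_1\alpha/a_1$ and $\gamma=\delta=0$.
\item[(ii)] If $B$ is medium, $\beta=w_1\alpha/a_1$, $\gamma=w_2\beta/a_2$ and $\delta=0$.
\item[(iii)] If $B$ is thin,
\[
\beta=\frac{a_2\bigl(w_1a_3-(a_1-a_2)(a_2-a_3)\bigr)}{a_1a_2a_3+w_2w_3(a_2-a_3)}\,\alpha,\quad
\gamma=\frac{w_2\beta}{a_2},\quad
\delta=\frac{w_3\gamma+(a_1-a_2)\alpha}{a_3}.
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:thin}
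In a thin branch, $s$ is a child of $t$, and $\beta,\gamma,\delta$ are positive.
\end{lemma}

\begin{proof}
Let $\Delta=a_1-a_2=w_2-w_1>0$, and recall that $w_1\ge n/2$. As the branch is not thick, $a_2>a_1w_1/n\ge a_1/2$, so $a_2>\Delta$. As it is thin,
\[
(n+\Delta)a_3>(n+\Delta)w_2-w_2^2-\Delta^2=w_2a_2+w_1\Delta>(w_1+w_2)\Delta\ge(n+\Delta)\Delta.
\]
Hence $a_3>a_1-a_2$, so $s$ and $t$ cannot both be children of $u$. Together with $w_1>a_2-a_3\ge0$, the same inequality gives $\beta>0$, and so $\gamma,\delta>0$.
\end{proof}

\subsection{The Guaranteed Gain of the CSS Algorithm}

For a set $\mathcal B$ of branches at $c$, define $\sigma_{\mathcal B}$ by giving mass $\alpha$ to $c$, the masses of Definition~\ref{def:types} to the vertices $u,t,s$ of each branch in $\mathcal B$, and mass $0$ to all other vertices. All masses are nonnegative multiples of $\alpha$, and we choose $\alpha$ so that they sum to $1$.

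The CSS algorithm \cite[Algorithm 11]{JV} ranks the branches $B_1,B_2,\dots$ of a centroidal tree by a numerical criterion. It adds them in this order until a stopping rule applies, and returns $\sigma_k=\sigma_{\{B_1,\dots,B_k\}}$. We need neither the criterion nor the stopping rule.

\begin{theorem}\label{thm:main}
Let $c$ be a centroid vertex of a tree $T$, and let $\mathcal B$ be any set of branches at $c$. Then
\[
\GGain(\sigma_{\mathcal B})=\Gain(\sigma_{\mathcal B},c).
\]
In particular, this holds for the output $\sigma_k$ of the CSS algorithm on a centroidal tree.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:reduction}. For a branch not in $\mathcal B$, let $P$ be the single vertex $c$. For a thick, medium or thin branch in $\mathcal B$, let $P$ be the path $(c,u)$, $(c,u,t)$ or $(c,u,t,s)$, respectively; the last is a path by Lemma~\ref{lem:thin}. It suffices to show that $F_P$ is constant on $P$.

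By Lemma~\ref{lem:monotone}, the values $g(x,z)$ for $x,z\in P$ are given by the following table, or by its upper left $2\times2$ or $3\times3$ block.
\[
\begin{array}{cc|cccc}
\text{mass}&x&z=c&z=u&z=t&z=s\\ \hline
\alpha&c&0&w_1&w_1&w_2\\
\beta&u&a_1&0&w_2&w_2\\
\gamma&t&a_2&a_2&0&w_3\\
\delta&s&a_2&a_3&a_3&0
\end{array}
\]
The values of $F_P$ are the column sums, weighted by mass. Comparing consecutive columns, and omitting any terms of mass zero, we see that $F_P$ is constant if the first $|P|-1$ of these identities hold:
\begin{align}
w_1\alpha&=a_1\beta+(a_2-a_3)\delta,\label{eq:1}\\
a_2\gamma&=w_2\beta,\label{eq:2}\\
a_3\delta&=w_3\gamma+(a_1-a_2)\alpha.\label{eq:3}
\end{align}
Each required identity is one of the formulas in Definition~\ref{def:types}, except \eqref{eq:1} for a thin branch. In that case \eqref{eq:2}, \eqref{eq:3} and the formula for $\beta$ give
\begin{align*}
a_2a_3\bigl(a_1\beta+(a_2-a_3)\delta\bigr)
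&=\bigl(a_1a_2a_3+w_2w_3(a_2-a_3)\bigr)\beta+a_2(a_1-a_2)(a_2-a_3)\alpha\\
&=a_2a_3w_1\alpha,
\end{align*}
which is \eqref{eq:1}.
\end{proof}

\section{Conclusion and Future Work}

The guarantee of the CSS algorithm follows from a condition that each branch satisfies on its own. Janssen and Vautour suggest improving the algorithm by reordering the branches or by using more vertices in each. By Theorem~\ref{thm:main}, the centroid remains a most damaging reply under any reordering. For longer paths, Lemma~\ref{lem:reduction} gives a sufficient condition, with one linear inequality for each vertex used. Like the theorem of \cite{JV}, Theorem~\ref{thm:main} does not bound the gap between the guaranteed gain and the safety value, and we leave that question aside.

\end{document}
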